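# The Finite Field Multi-Way Relay Channel with a Correlated Source at the Relay: Beyond the Cut-Set Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-user finite field multi-way relay channel is studied when the relay observes a source that is correlated with the users' sources but is not demanded by them. A single-letter lower bound on the number of channel uses per source symbol is proved for all sources and all codes, including codes with feedback. It is then applied to channels with equally noisy downlinks.

Suppose first that the users have independent uniform sources over a vector space with the channel's characteristic, and that the relay sees them through independent, identical erasure channels. The cut-set bound is then tight if and only if the ratio $\rho$ of downlink to uplink capacity lies outside an explicit open interval. The optimal rate is found exactly at infinitely many ratios inside the interval, and to within 1.1% at every ratio when the sources are binary. In an explicit case, feedback is necessary to attain it.

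For user sources with almost-balanced conditional mutual information and an arbitrary relay source, the supremum of the optimal rate divided by the cut-set bound is exactly $\max\{1,\rho\}$.

## I. Introduction

This paper concerns three users who exchange their sources through a relay over finite field adder channels. Ong, Timo, Lechner, Johnson, and Kellett [1] found the optimal rate of this multi-way relay channel (MWRC) for two classes of source/channel combinations. Further classes, and more users, were treated in [2]–[4]. In every case solved there, the optimal rate equals the cut-set bound, depends on the sources only through their entropies, and is attained without feedback.

The application in [1] is a group of weather stations served by a satellite, which is given no source. A satellite may, however, observe the same weather. We show that all three properties can then fail, even when the users' sources and the channel belong to a class solved in [1]. We also find the optimal rate in a family of cases where the cut-set bound is loose.

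On the channel coding side, functional-decode-forward (FDF) achieves the capacity of the finite field MWRC with independent messages [5]. Its use of linear codes to compute a sum goes back to [6], [7]. For the classical relay channel, Aleksic et al. [8] found a class whose capacity is below the cut-set bound. Wu et al. [9] answered, for Gaussian channels, Cover's question of how strong the relay's link must be for the cut around the sender to be tight. Theorem 3(c) answers a question of that type.

On the source coding side, Wyner et al. [10] solved lossless exchange through a satellite that has no source. Rezagah and Erkip [11] gave the relay side information. They studied lossy exchange between two terminals over rate-limited links, and obtained bounds that do not meet in general. We know of no earlier converse beyond the cut-set bound for the MWRC with a source at the relay.

Our converse draws several conditionally independent copies of the users' sources given everything the relay has seen. Such copies were used by Zhang and Yeung [12] to prove information inequalities. In our coding scheme, the relay tells the users how to reorder their symbols so that the gaps in its knowledge line up. This resembles the pairing of channel states in ergodic interference alignment [13]. Here the reordering costs downlink capacity, and the converse with $s$ copies matches the scheme where one uplink bit is worth $s$ downlink bits.

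## II. Main Results

### A. Channel Model

Nodes 1, 2, 3 are the users and node 0 is the relay. Node $j$ holds $\boldsymbol W_j=(W_j[1],\dots,W_j[m])$. The quadruples $(W_0,W_1,W_2,W_3)$ are drawn i.i.d. from a law $p$ on finite alphabets. We write $W=(W_1,W_2,W_3)$. Boldface denotes sequences, logarithms are to base 2, and $h$ is the binary entropy function.

Over a finite field $\mathcal F$, the channel is
$$Y_0=X_1\oplus X_2\oplus X_3\oplus N_0,\qquad Y_i=X_0\oplus N_i,\quad i\in\{1,2,3\}.$$
The noise terms are i.i.d. in time, independent across nodes, and independent of the sources. We assume that $C_j\triangleq\log|\mathcal F|-H(N_j)>0$ for all $j$.

At time $t\le n$, node $j$ sends a function of $\boldsymbol W_j$ and $Y_j[1],\dots,Y_j[t-1]$. A code is *without feedback* if each user's inputs depend only on its own source. User $i$ estimates $\boldsymbol W$ from $(\boldsymbol W_i,\boldsymbol Y_i)$. No user has to decode $\boldsymbol W_0$.

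A rate $\kappa$ is *achievable* if codes with $n/m\le\kappa$ can make the error probability arbitrarily small. The infimum of the achievable rates is $\kappa^*$. A constant $W_0$ gives the model of [1], with the strictly causal encoders of [2].

### B. Definitions

The cut-set bound is
$$\kappa_{\rm cut}=\max_i\max\left\{\frac{H(W|W_0,W_i)}{C_0},\ \frac{H(W|W_i)}{C_i}\right\}.$$

As in [1], the channel is *symmetrical* if $C_1=C_2=C_3\triangleq C_{\rm d}$. We then put $\rho=C_{\rm d}/C_0$. The users' sources have *almost-balanced conditional mutual information* (ABCMI) if none of the three quantities $I(W_i;W_j|W_k)$ exceeds the sum of the other two. For ABCMI and constant $W_0$, the optimal rate is [1, Thm. 3], [2, Thm. 1]
$$\kappa_0=\max_i\frac{H(W|W_i)}{\min\{C_0,C_i\}}.\tag{1}$$

The relay has *linear views* if the following hold.

- $W_1,W_2,W_3$ are independent and uniform on a finite vector space $A$ over the prime subfield of $\mathcal F$. We put $q=|A|$ and $\ell=\log q$.
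- $E_1,E_2,E_3$ are i.i.d. random subspaces of $A$ with law $\mu$, independent of $W$, and $\sigma\triangleq\mathbb E\log|E_1|>0$.
- $W_0=(Z_1,Z_2,Z_3)$, where $Z_i$ consists of $E_i$ and the coset $W_i+E_i$.

It has *erased views* if, in addition, $E_i=A$ with probability $e\in(0,1)$ and $E_i=\{0\}$ otherwise. Then $\sigma=e\ell$ and $H(\mu)=h(e)$.

With linear views, the users' sources have ABCMI, and $\kappa_{\rm cut}=\max\{2\sigma/C_0,\,2\ell/C_{\rm d}\}$ on a symmetrical channel.

A *coupling* is a law $Q$ on triples of subspaces whose three marginals equal $\mu$. Define
$$a(Q)=3\sigma-\mathbb E_Q\log|E_1\cap E_2\cap E_3|,\qquad b(Q)=2\ell+3H(\mu)-H(Q).$$
These will be the uplink and downlink costs of our scheme. For real $s\ge0$, let
$$f(s)=\min_Q\,[\,s\,a(Q)+b(Q)\,].$$
The minimizer $Q_s$ is unique because entropy is strictly concave. Finally, put
$$\rho_s=\frac{b(Q_s)}{a(Q_s)},\qquad \kappa_{\rm A}=\min_Q\max\left\{\frac{a(Q)}{C_0},\frac{b(Q)}{C_{\rm d}}\right\}.$$

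### C. Main Results

Theorem 1 is a lower bound for all sources and channels. For linear views on a symmetrical channel, it combines with our scheme to give
$$\sup_{s\in\{0,1,2,\dots\}}\frac{f(s)}{sC_0+C_{\rm d}}\ \le\ \kappa^*\ \le\ \sup_{s\in[0,\infty)}\frac{f(s)}{sC_0+C_{\rm d}}=\kappa_{\rm A}.\tag{2}$$
Table I summarizes the results for erased views (Theorems 3 and 4).

**Table I. Erased views on a symmetrical channel**

| Capacity ratio | Optimal rate $\kappa^*$ | Cut-set bound tight? |
|---|---|---|
| $\rho\le 2/(3e-e^3)$ | $2\ell/C_{\rm d}$ | yes |
| $\rho=\rho_s$, $s=1,2,\dots$ | $a(Q_s)/C_0$ | no |
| other $\rho$ between the two thresholds | between $(1-\frac{\ell\ln2}{64})\kappa_{\rm A}$ and $\kappa_{\rm A}$ | no |
| $\rho\ge(\ell+h(e))/(e\ell)$ | $2e\ell/C_0$ | yes |

We do not determine the exact rate in the third row.

Theorem 5 shows that feedback is necessary at the upper threshold when $e\ge0.95$ and the downlink noises have the same law. Theorem 6 treats ABCMI on a symmetrical channel with an arbitrary $W_0$. It shows that the supremum of $\kappa^*/\kappa_{\rm cut}$ is $\max\{1,\rho\}$, and that for $\rho>1$ the entropies do not determine $\kappa^*$.

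## III. Conditions for Achievability

### A. Necessary Conditions for Achievability

An *$s$-replication* of the sources is a tuple $(W_0,W,W^{(1)},\dots,W^{(s)})$ in which $(W_0,W)$ and every $(W_0,W^{(j)})$ have law $p$. No independence is required. We write $\tilde W=(W^{(1)},\dots,W^{(s)})$ and $\tilde W_i=(W_i^{(1)},\dots,W_i^{(s)})$.

**Theorem 1.** *Consider any sources and any finite field MWRC. If $\kappa$ is achievable, then $\kappa\ge\kappa_{\rm cut}$. Moreover, for every integer $s\ge1$ there is an $s$-replication such that, for all $i\in\{1,2,3\}$,*
$$\kappa(sC_0+C_i)\ge sH(W|W_0)+H(W_0,W|W_i)-H(\tilde W_i|W)-H(W_0|W,\tilde W).\tag{3}$$

Each converse below concerns a sequence of codes whose error probability tends to zero. We write $o(m)$ for $m$ times a quantity that vanishes along the sequence. Let $\boldsymbol V=(\boldsymbol W_0,\boldsymbol Y_0,\boldsymbol Y_1,\boldsymbol Y_2,\boldsymbol Y_3)$.

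**Lemma 1.** *For each user $i$ and each set of users $S$,*
$$H(\boldsymbol W|\boldsymbol W_i,\boldsymbol Y_i)=o(m),\tag{4}$$
$$I(\boldsymbol W;\boldsymbol V|\boldsymbol W_0)\le nC_0,\qquad I(\boldsymbol W;\boldsymbol V|\boldsymbol W_0,\boldsymbol W_i)\le nC_0,\tag{5}$$
$$H(\boldsymbol Y_i|\boldsymbol W)-nH(N_i)\le nC_i-mH(W|W_i)+o(m),\tag{6}$$
$$H\big((\boldsymbol Y_j)_{j\in S}\,\big|\,\boldsymbol W,\boldsymbol W_0\big)\ge n\sum_{j\in S}H(N_j).\tag{7}$$

*Proof of Lemma 1:* Fano's inequality gives (4).

Given $\boldsymbol W_0$ and all outputs before time $t$, the input $X_0[t]$ is known. So the four outputs at time $t$ have conditional entropy at most $\log|\mathcal F|+\sum_{j=1}^3H(N_j)$, whether or not $\boldsymbol W_i$ is also given. If $\boldsymbol W$ is given, all inputs are known, and the outputs at time $t$ are shifts of fresh noise. The chain rule now gives (5) and (7).

For (6), write $H(\boldsymbol Y_i|\boldsymbol W)=H(\boldsymbol Y_i|\boldsymbol W_i)-I(\boldsymbol W;\boldsymbol Y_i|\boldsymbol W_i)$. Bound the first term by $n\log|\mathcal F|$ and apply (4) to the second. ∎

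*Proof of Theorem 1:* By (4) and (5), $mH(W|W_0,W_i)\le nC_0+o(m)$. By (6) and (7),
$$0\le I(\boldsymbol W_0;\boldsymbol Y_i|\boldsymbol W)\le nC_i-mH(W|W_i)+o(m).\tag{8}$$
Hence $\kappa\ge\kappa_{\rm cut}$.

Fix $s$. Let $\boldsymbol W,\boldsymbol W^{(1)},\dots,\boldsymbol W^{(s)}$ be conditionally i.i.d. given $\boldsymbol V$. The same copies serve for all three users. We expand
$$\Gamma_i=H(\boldsymbol W_0,\tilde{\boldsymbol W}|\boldsymbol W,\boldsymbol Y_i)$$
in two orders. First, by conditional independence, (8) and (5),
$$\begin{aligned}\Gamma_i&\ge H(\boldsymbol W_0|\boldsymbol W,\boldsymbol Y_i)+sH(\boldsymbol W|\boldsymbol V)\\&\ge mH(W_0,W|W_i)-nC_i+s\big[mH(W|W_0)-nC_0\big]-o(m).\end{aligned}$$
Second, each $(\boldsymbol W^{(j)},\boldsymbol Y_i)$ has the law of $(\boldsymbol W,\boldsymbol Y_i)$, so (4) holds for every copy. Therefore
$$\begin{aligned}\Gamma_i&\le H(\tilde{\boldsymbol W}|\boldsymbol W,\boldsymbol Y_i)+H(\boldsymbol W_0|\boldsymbol W,\tilde{\boldsymbol W})\\&\le H(\tilde{\boldsymbol W}_i|\boldsymbol W)+H(\boldsymbol W_0|\boldsymbol W,\tilde{\boldsymbol W})+o(m).\end{aligned}$$

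Read all these source sequences at one independent, uniformly chosen position. The result is an $s$-replication. Since conditioning reduces entropy, the last two entropies are at most $mH(\tilde W_i|W)$ and $mH(W_0|W,\tilde W)$.

Comparing the two bounds on $\Gamma_i$ gives (3) up to a vanishing term. The laws of $s$-replications form a compact set, so a convergent subsequence gives (3). ∎

### B. Sufficient Conditions for Achievability

**Theorem 2.** *Consider linear views and any finite field MWRC. The rate $\kappa$ is achievable if, for some coupling $Q$,*
$$\kappa C_0>a(Q)\quad\text{and}\quad\kappa\min\{C_1,C_2,C_3\}>b(Q).$$

*Proof of Theorem 2:* We use two standard coding theorems, both with vanishing maximal error probability.

- Linear codes achieve every rate below $C_0$ on the uplink noise channel. If the users share such a code, the relay decodes the sum of their messages [5], [7].
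- A common message can be sent to all users at every rate below $\min_iC_i$, since the uniform input is optimal for each downlink [14].

Fix a small $\delta>0$. A block of $m$ source symbols is processed in three steps.

*Alignment.* Let $\gamma>0$ be small. With probability tending to one, the type $\mu_i$ of each subspace sequence $\boldsymbol E_i$ satisfies $\mu_i\ge(1-\gamma)\mu$. We can then group the entries of the three sequences into triples. Form $\lfloor(1-\gamma)mQ(u)\rfloor$ triples equal to $u$, for each $u$, and group the remaining entries arbitrarily. The resulting joint type $Q'$ has marginals $\mu_1,\mu_2,\mu_3$. It is arbitrarily close to $Q$ for small $\gamma$ and large $m$.

Three independent uniform permutations make the sequences independent and uniform on their type classes. By the usual bounds on the sizes of type classes [14], they produce the joint type $Q'$ with probability at least
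$$2^{-m[\sum_iH(\mu_i)-H(Q')]-O(\log m)}\ \ge\ 2^{-m[3H(\mu)-H(Q)+\delta/2]}.$$
A random list of $\lceil2^{m[3H(\mu)-H(Q)+\delta]}\rceil$ triples of permutations thus contains a successful triple with probability tending to one. We fix a good list. This is a covering argument of the kind used by Ahlswede [15].

The relay broadcasts the index $J$ of a successful triple, and each user permutes its source accordingly. From here on, all sequences are in their new order.

*Computation.* Let $\boldsymbol U=(\boldsymbol W_1-\boldsymbol W_2,\ \boldsymbol W_1-\boldsymbol W_3)$. On $E_1\times E_2\times E_3$, the map $(v_1,v_2,v_3)\mapsto(v_1-v_2,v_1-v_3)$ has a kernel of size $|E_1\cap E_2\cap E_3|$. So the relay's source confines $\boldsymbol U$ to a set of size
$$\prod_{t=1}^m\frac{|E_1[t]|\,|E_2[t]|\,|E_3[t]|}{|E_1[t]\cap E_2[t]\cap E_3[t]|}\le2^{m[a(Q)+\delta]}.$$

Let $\Lambda:A^{2m}\to\mathcal F^k$ be uniform among the maps that are linear over the prime subfield, with $k=\lceil m[a(Q)+2\delta]/\log|\mathcal F|\rceil$. Another member of the set has the same image as $\boldsymbol U$ with probability at most $2^{-m\delta}$. We fix a good $\Lambda$.

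Now $\Lambda\boldsymbol U$ is a sum of three terms, one known to each user. The relay decodes this sum on the uplink and so obtains $\boldsymbol U$.

*Forwarding.* The relay broadcasts the $2m\ell$ bits of $\boldsymbol U$. Each user recovers the other two sources from $\boldsymbol U$, $J$, and its own source.

We run $K$ source blocks over $K+2$ channel blocks. In channel block $j$, the downlink carries the index $J$ of source block $j$ and the vector $\boldsymbol U$ of source block $j-2$. The uplink serves source block $j-1$. The load per block is $m[a(Q)+2\delta]+O(1)$ bits up and $m[b(Q)+\delta]+O(1)$ bits down. Choosing $\delta$ small and $K$ large, and then letting $m\to\infty$, proves the theorem. ∎

## IV. Necessary and Sufficient Conditions

Throughout this section the channel is symmetrical.

### A. Linear Views

We first evaluate Theorem 1.

**Lemma 2.** *For linear views, $\kappa^*(sC_0+C_{\rm d})\ge f(s)$ for every integer $s\ge0$.*

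*Proof of Lemma 2:* Since $f(0)=2\ell$, the case $s=0$ follows from the cut-set bound.

Let $s\ge1$, let $\kappa$ be achievable, and take the replication given by Theorem 1. Put
$$D_i=(W_i^{(1)}-W_i,\dots,W_i^{(s)}-W_i).$$
All copies of $W_i$ lie in the coset recorded in $W_0$, so $D_i\in E_i^s$. As $W_0$ is determined by $W$ and the three subspaces, we have
$$H(\tilde W_i|W)\le H(D_i),\qquad H(W_0|W,\tilde W)\le\sum_{j=1}^3H(E_j|D_j).$$
Also, $H(W|W_0)=3\sigma$ and $H(W_0,W|W_i)=2\ell+3H(\mu)$. Averaging (3) over $i$ gives
$$\kappa(sC_0+C_{\rm d})\ge3s\sigma+2\ell+3H(\mu)-\frac13\sum_{i=1}^3\big[H(D_i)+3H(E_i|D_i)\big].\tag{9}$$

Fix $i$. Given $D_i$, draw three subspaces $E_1',E_2',E_3'$ independently from the conditional law of $E_i$. Their joint law $Q$ is a coupling, and $D_i\in(E_1'\cap E_2'\cap E_3')^s$. Hence
$$\begin{aligned}H(D_i)+3H(E_i|D_i)&=H(D_i,E_1',E_2',E_3')\\&\le H(Q)+s\,\mathbb E\log|E_1'\cap E_2'\cap E_3'|\\&\le3s\sigma+2\ell+3H(\mu)-f(s).\end{aligned}$$
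Substituting this into (9) proves the lemma. ∎

**Theorem 3 (Linear views).** *For linear views on a symmetrical channel, (2) holds. Furthermore:*

*(a) If $\rho=\rho_s$ for an integer $s\ge0$, then $\kappa^*=a(Q_s)/C_0$.*

*(b) For every $\rho$, $\ \left(1-\frac{\ell\ln2}{64}\right)\kappa_{\rm A}\le\kappa^*\le\kappa_{\rm A}$. For binary sources, the factor exceeds $0.989$.*

*(c) $\kappa^*=2\sigma/C_0$ if and only if $\rho\ge(\ell+H(\mu))/\sigma$.*

*Proof of Theorem 3:* Lemma 2 is the lower bound in (2), and Theorem 2 gives $\kappa^*\le\kappa_{\rm A}$. Since $a$ is affine and $b$ is convex, the minimax theorem gives
$$\kappa_{\rm A}=\max_{0\le\lambda\le1}\min_Q\left[\lambda\frac{a(Q)}{C_0}+(1-\lambda)\frac{b(Q)}{C_{\rm d}}\right].$$
Setting $\lambda=sC_0/(sC_0+C_{\rm d})$ and using continuity at $\lambda=1$ completes (2).

(a) If $\rho=\rho_s$, then
$$\frac{a(Q_s)}{C_0}=\frac{b(Q_s)}{C_{\rm d}}=\frac{f(s)}{sC_0+C_{\rm d}}.$$
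So Theorem 2 and Lemma 2 agree.

(b) Fix a real $s\ge0$. Up to an additive constant, $sa(Q)+b(Q)$ is the divergence of $Q$ from the law proportional to $|E_1\cap E_2\cap E_3|^s$. The Pythagorean inequality for minimizing divergence over a convex set, followed by Pinsker's inequality [14], gives
$$sa(Q)+b(Q)\ge f(s)+D(Q\|Q_s)\ge f(s)+\frac{2\tau^2}{\ln2}.$$
Here $\tau$ is the total variation distance between $Q$ and $Q_s$.

Also $|a(Q)-a(Q_s)|\le\ell\tau$. Adding $(s'-s)a(Q)$ and minimizing, we get for every $s'\ge0$
$$f(s')\ge f(s)+(s'-s)a(Q_s)-\frac{(s'-s)^2\ell^2\ln2}{8}.$$
Let $s'$ be random on $\{\lfloor s\rfloor,\lceil s\rceil\}$ with mean $s$. Its variance is at most $1/4$. By Lemma 2 and $f(s)\ge2\ell$,
$$\kappa^*(sC_0+C_{\rm d})\ge\mathbb Ef(s')\ge f(s)-\frac{\ell^2\ln2}{32}\ge\Big(1-\frac{\ell\ln2}{64}\Big)f(s).$$
Now use the expression for $\kappa_{\rm A}$ in (2).

(c) We have $a(Q)\ge2\sigma$, with equality only for the coupling under which $E_1=E_2=E_3$. That coupling has $b(Q)=2\ell+2H(\mu)$. Sufficiency follows from Theorem 2 and the cut-set bound.

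Conversely, suppose that $\kappa^*C_0=2\sigma$. For every integer $s\ge0$, Lemma 2 gives
$$\kappa^*C_{\rm d}\ge s[a(Q_s)-2\sigma]+b(Q_s).$$
Thus $a(Q_s)\to2\sigma$. By compactness, $Q_s$ tends to the coupling just described. So $\kappa^*C_{\rm d}\ge2\ell+2H(\mu)$, which is the stated condition. ∎

*Remark 1:* Describing both $W_0$ and $W$ to a user would take $2\ell+3H(\mu)$ bits per symbol. Part (c) shows that exactly $H(\mu)$ of these can be saved while the uplink runs at its cut-set limit.

### B. Erased Views

Let $\boldsymbol B_i\in\{0,1\}^m$ mark the erased positions of $\boldsymbol W_i$, and let $\boldsymbol B=(\boldsymbol B_1,\boldsymbol B_2,\boldsymbol B_3)$. We need a form of Shearer's inequality [16] that lets the erasures depend on the data.

**Lemma 3.** *Let $\boldsymbol S\in A^m$, $\boldsymbol M\in\{0,1\}^m$ and $U$ be jointly distributed. Let $\boldsymbol Z$ be $\boldsymbol S$ erased where $M[t]=1$, and let $\beta_t=\Pr(M[t]=1|\boldsymbol S,U)$. For $\theta\in[0,1]$ and $\gamma\in(0,1)$,*
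$$H(\boldsymbol S|\boldsymbol Z,U)\le\theta H(\boldsymbol S|U)+m\log\frac1{1-\gamma}+\Big(\log\frac q\gamma\Big)\sum_{t=1}^m\mathbb E(\beta_t-\theta)^+.\tag{10}$$
*If $\boldsymbol M$ is i.i.d. Bernoulli$(e)$ and $I(\boldsymbol M;\boldsymbol S,U)=o(m)$, then $\sum_t\mathbb E|\beta_t-e|=o(m)$ and*
$$H(\boldsymbol S|\boldsymbol Z,U)\le eH(\boldsymbol S|U)+o(m).\tag{11}$$

*Proof of Lemma 3:* Let $U_t=(U,S[1],\dots,S[t-1])$ and
$$L_t=-\log\big[(1-\gamma)P(S[t]\,|\,U_t)+\gamma/q\big].$$
Then $L_t$ is a function of $(\boldsymbol S,U)$ with values in $[0,\log(q/\gamma)]$. Moreover, $\mathbb EL_t\le H(S[t]|U_t)+\log\frac1{1-\gamma}$.

By the chain rule, and because cross-entropy bounds entropy,
$$H(\boldsymbol S|\boldsymbol Z,U)\le\sum_t\Pr(M[t]=1)\,H(S[t]\,|\,U_t,M[t]=1)\le\sum_t\mathbb E[\beta_tL_t].$$
The bound $\beta_t\le\theta+(\beta_t-\theta)^+$ now gives (10).

For i.i.d. $\boldsymbol M$ we have $\sum_tI(M[t];\boldsymbol S,U)\le I(\boldsymbol M;\boldsymbol S,U)$. Pinsker's and Jensen's inequalities then give $\sum_t\mathbb E|\beta_t-e|=o(m)$. Taking $\theta=e$ and $\gamma$ arbitrarily small gives (11). ∎

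**Theorem 4 (Erased views).** *For erased views on a symmetrical channel, $\kappa^*>\kappa_{\rm cut}$ if and only if*
$$\frac{2}{3e-e^3}<\rho<\frac{\ell+h(e)}{e\ell}.\tag{12}$$
*The ratios $\rho_1,\rho_2,\dots$, at which Theorem 3(a) gives $\kappa^*$, are distinct and lie in this interval.*

*Proof of Theorem 4:* Theorem 3(c) settles when $\kappa^*$ equals the uplink term of $\kappa_{\rm cut}$. We show that $\kappa^*=2\ell/C_{\rm d}$ if and only if $\rho\le2/(3e-e^3)$.

The product coupling $Q_0$ has $a(Q_0)=(3e-e^3)\ell$ and $b(Q_0)=2\ell$. This proves sufficiency.

Conversely, suppose that there are codes with $n/m\le2\ell/C_{\rm d}+o(1)$ and vanishing error probability. Let $T=(\boldsymbol Y_1,\boldsymbol Y_2,\boldsymbol Y_3)$. By (6) and (7),
$$I(\boldsymbol B;\boldsymbol W,T)=I(\boldsymbol W_0;T|\boldsymbol W)\le\sum_{i=1}^3\big[H(\boldsymbol Y_i|\boldsymbol W)-nH(N_i)\big]=o(m).$$
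Put $T_i=(T,\boldsymbol Z_1,\dots,\boldsymbol Z_i)$, with $T_0=T$. The three patterns are independent, so
$$I(\boldsymbol B_i;\boldsymbol W_i,T_{i-1})\le I(\boldsymbol B;\boldsymbol W,T)=o(m).$$
By (4), $H(\boldsymbol W|T_j)=H(\boldsymbol W_i|T_j)+o(m)$ for all $i$ and $j$. Applying (11) to $\boldsymbol W_i$ therefore gives
$$H(\boldsymbol W|T_i)\le eH(\boldsymbol W|T_{i-1})+o(m),\qquad i=1,2,3.$$
Also $H(\boldsymbol W|T_0)\le m\ell+o(m)$. Together with (5), this yields
$$3me\ell-nC_0\le H(\boldsymbol W|\boldsymbol V)\le H(\boldsymbol W|T_3)\le me^3\ell+o(m).$$
So $2C_0/C_{\rm d}\ge3e-e^3$, as required.

Next we identify $Q_s$. On erasure indicators, consider the law
$$Q(x_1,x_2,x_3)\ \propto\ u^{x_1+x_2+x_3}\,q^{\,s\,x_1x_2x_3}.\tag{13}$$
By continuity, $u>0$ can be chosen so that its marginals are Bernoulli$(e)$. For a coupling $Q'$, the quantity $sa(Q')+b(Q')$ equals $D(Q'\|Q)$ plus a constant. Hence (13) is $Q_s$, and different $s$ give different laws.

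For $s<s'$, uniqueness of the two minimizers gives
$$s\,[a(Q_s)-a(Q_{s'})]<b(Q_{s'})-b(Q_s)<s'\,[a(Q_s)-a(Q_{s'})].$$
So $a(Q_s)$ is strictly decreasing and $b(Q_s)$ is strictly increasing. Thus $\rho_s$ increases strictly from $\rho_0=2/(3e-e^3)$. It stays below the upper end of (12), because $a(Q_s)>2e\ell$ and $b(Q_s)\le2\ell+2h(e)$. ∎

*Remark 2:* Take binary sources, $e=4/7$ and $s=4$. Then $u=1/2$ in (13). A pattern with 0, 1, 2 or 3 erasures has probability $4/21$, $2/21$, $1/21$ or $8/21$, respectively. At $\rho=\rho_4\approx1.780$,
$$\kappa_{\rm cut}=\frac{8}{7C_0},\qquad\kappa^*=\frac{4}{3C_0},\qquad\kappa_0=\frac2{C_0}.$$

The scheme of Theorem 2 uses feedback. We now show that this cannot always be avoided.

**Theorem 5 (Feedback).** *Consider erased views with $0.95\le e<1$. Suppose that $N_1,N_2,N_3$ have the same law and that $\rho=(\ell+h(e))/(e\ell)$. Then the infimum of the rates achievable without feedback is strictly larger than $\kappa^*$.*

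*Proof of Theorem 5:* Suppose not. By Theorem 3(c), there are codes without feedback, with vanishing error probability, such that
$$nC_0\le2me\ell+o(m),\qquad nC_{\rm d}\le2m[\ell+h(e)]+o(m).$$
Put $T=(\boldsymbol Y_0,\boldsymbol Y_1)$ and $\bar e=1-e$.

The absence of feedback has two consequences. First, $\boldsymbol B$ is independent of $(\boldsymbol W,\boldsymbol Y_0)$. Second, $(\boldsymbol W,\boldsymbol Y_i)$ has the same law for each $i$, so (4) gives $H(\boldsymbol W|\boldsymbol W_i,T)=o(m)$ for every $i$.

*Step 1: Given $T$, one view determines the others.* By (5), for all users $i,j$,
$$H(\boldsymbol W_j|\boldsymbol W_0,T)\ge me\ell-o(m),\qquad H(\boldsymbol W|\boldsymbol Z_i,T)\le me\ell+o(m).\tag{14}$$
The second bound uses $H(\boldsymbol W_i|\boldsymbol Z_i)=me\ell$. Thus $I(\boldsymbol W;\boldsymbol W_0|\boldsymbol Z_i,T)=o(m)$.

Fix $s\ge2$, and let $\boldsymbol W,\boldsymbol W^{(1)},\dots,\boldsymbol W^{(s)}$ be conditionally i.i.d. given $(\boldsymbol W_0,T)$. Then
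$$I(\boldsymbol W,\tilde{\boldsymbol W};\boldsymbol W_0|\boldsymbol Z_i,T)\le(s+1)\,I(\boldsymbol W;\boldsymbol W_0|\boldsymbol Z_i,T)=o(m).$$

By the first bound in (14) and Pinsker's inequality, the posterior laws of the erased symbols are, on average, within $o(1)$ of uniform. Guess that a symbol is erased exactly when its $s+1$ copies are not all equal. This guess has average error probability at most $q^{-s}+o(1)$. By Fano's inequality,
$$H(\boldsymbol W_0|\boldsymbol W,\tilde{\boldsymbol W})\le3m\,h(q^{-s})+o(m).$$
Since $s$ is arbitrary, the last two displays give
$$H(\boldsymbol W_0|\boldsymbol Z_i,T)=o(m).\tag{15}$$

*Step 2: $T$ reveals almost nothing about any single pattern.* By (6),
$$I(\boldsymbol B;\boldsymbol W,T)=I(\boldsymbol B;\boldsymbol Y_1|\boldsymbol W,\boldsymbol Y_0)\le H(\boldsymbol Y_1|\boldsymbol W)-nH(N_1)\le2mh(e)+o(m).$$
So $H(\boldsymbol B|\boldsymbol W,T)\ge mh(e)-o(m)$. By (15), the same lower bound holds for $H(\boldsymbol B_i|\boldsymbol W,T)$. That is,
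$$I(\boldsymbol B_i;\boldsymbol W,T)=o(m),\qquad i=1,2,3.\tag{16}$$

Now (11) and (14) give $H(\boldsymbol W|T)\ge m\ell-o(m)$. Without feedback, both $\boldsymbol W_0-\boldsymbol W-\boldsymbol Y_0$ and $\boldsymbol W-(\boldsymbol W_0,\boldsymbol Y_0)-\boldsymbol Y_1$ are Markov chains. Hence
$$I(\boldsymbol W;\boldsymbol Y_0)\ge I(\boldsymbol W;\boldsymbol Y_0|\boldsymbol W_0,\boldsymbol W_1)=I(\boldsymbol W;T|\boldsymbol W_0,\boldsymbol W_1)\ge2me\ell-o(m).$$
It follows that
$$I(\boldsymbol W;\boldsymbol Y_1|\boldsymbol Y_0)=H(\boldsymbol W|\boldsymbol Y_0)-H(\boldsymbol W|T)\le2m\bar e\ell+o(m).\tag{17}$$

*Step 3: Run the relay twice.* Keep $\boldsymbol W$, $\boldsymbol Y_0$ and $\boldsymbol B_1$. Draw fresh patterns $\boldsymbol B_2',\boldsymbol B_3'$ and fresh downlink noise. This produces a view $\boldsymbol Z_2'$ and an output $\boldsymbol Y_1'$. Let $G=(\boldsymbol Y_0,\boldsymbol Y_1,\boldsymbol Y_1')$.

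The two runs are conditionally i.i.d. given $(\boldsymbol W,\boldsymbol Y_0,\boldsymbol B_1)$. So (16) and (17) give
$$I(\boldsymbol B;\boldsymbol Y_1'|\boldsymbol W,T)\le I(\boldsymbol B_1;\boldsymbol Y_1'|\boldsymbol W,\boldsymbol Y_0)=o(m),$$
$$I(\boldsymbol W;\boldsymbol Y_1'|T)\le I(\boldsymbol W,\boldsymbol B_1;\boldsymbol Y_1'|\boldsymbol Y_0)\le2m\bar e\ell+o(m).$$
By the first line, (16) and symmetry, each of $\boldsymbol B_1,\boldsymbol B_2,\boldsymbol B_2'$ has mutual information $o(m)$ with $(\boldsymbol W,G)$. By the second line,
$$H(\boldsymbol W_2|G)\ge m(1-2\bar e)\ell-o(m).\tag{18}$$
Applying (15) to both runs, we obtain
$$\begin{aligned}I(\boldsymbol W_2;\boldsymbol Z_2,\boldsymbol Z_2'|G)&\le I(\boldsymbol W_2;\boldsymbol Z_1|G)+o(m)\\&\le H(\boldsymbol Z_1|\boldsymbol B_1)+o(m)=m\bar e\ell+o(m).\end{aligned}\tag{19}$$

Now apply Lemma 3 with $\boldsymbol S=\boldsymbol W_2$, $U=G$ and $M[t]=B_2[t]B_2'[t]$. We have
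$$M[t]=B_2[t]+B_2'[t]-1+(1-B_2[t])(1-B_2'[t]).$$
Given $(\boldsymbol W_2,G)$, the conditional means of the first two terms are on average within $o(1)$ of $e$. The last term is nonnegative and has mean $\bar e^2$. For $\theta=1-2\bar e$, this gives $\sum_t\mathbb E(\beta_t-\theta)^+\le m\bar e^2+o(m)$.

Taking $\gamma=\bar e^2$ in (10), we get
$$I(\boldsymbol W_2;\boldsymbol Z_2,\boldsymbol Z_2'|G)\ge2\bar eH(\boldsymbol W_2|G)-m\log\frac1{1-\bar e^2}-m\bar e^2\log\frac q{\bar e^2}-o(m).$$
Combining this with (18) and (19) yields
$$(1-5\bar e)\,\ell\le2\bar e\log\frac1{\bar e}+\frac1{\bar e}\log\frac1{1-\bar e^2}.$$
For $0<\bar e\le1/20$, the left side is at least $0.75$. The right side increases on this range and is below $0.51$ at $\bar e=1/20$. This is a contradiction. ∎

### C. Arbitrary Sources at the Relay

Lastly, we find how far $\kappa^*$ can be from the cut-set bound. Sun and Jafar [17] showed, for a different problem, that entropies need not determine a capacity. Here, sources with the same entropies span asymptotically the whole range from $\kappa_{\rm cut}$ to $\kappa_0$.

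**Theorem 6 (Worst case).** *Consider a symmetrical channel. If the users' sources have ABCMI, then for every $W_0$,*
$$\kappa_{\rm cut}\le\kappa^*\le\kappa_0\le\max\{1,\rho\}\,\kappa_{\rm cut}.\tag{20}$$
*If $\rho>1$, then for each $k\ge2$ there are two sources with ABCMI that give the same entropy to every subset of $\{W_0,W_1,W_2,W_3\}$. Both have $\kappa_{\rm cut}=k/C_{\rm d}$ and $\kappa_0=k/C_0$. The first has $\kappa^*=\kappa_{\rm cut}$. The second has $\kappa^*\ge\kappa_0-O(\sqrt k)$, with a constant depending only on the channel. So the factor in (20) is best possible on every symmetrical channel.*

*Proof of Theorem 6:* The relay may ignore $W_0$, so (1) gives $\kappa^*\le\kappa_0$. The last inequality of (20) follows from $\kappa_{\rm cut}\ge\max_iH(W|W_i)/C_{\rm d}$.

Let $W_1,W_2$ be independent and uniform on $\mathbb F_2^k$, and let $W_3=W_1+W_2$. All three conditional mutual informations equal $k$, so ABCMI holds.

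Let $\Theta_0$ be the matrix of multiplication by a primitive element of $\mathbb F_{2^k}$. Let $\Theta$ be uniform on its conjugacy class in ${\rm GL}(k,2)$, independent of $W$. Both $\Theta$ and $\Theta+I$ are invertible. A matrix that commutes with $\Theta_0$ is itself a field multiplication. Since $|{\rm GL}(k,2)|>2^{k^2-2}$,
$$H(\Theta)=\log\frac{|{\rm GL}(k,2)|}{2^k-1}\ge k^2-k-2.$$

The two relay sources are
$$W_0=(\Theta,\ W_2+\Theta_0W_1)\qquad\text{and}\qquad W_0=(\Theta,\ W_2+\Theta W_1).$$
In both cases $H(W_0)=H(\Theta)+k$, and $W_0$ together with any one $W_i$ determines $W$. So all entropies agree, and $\kappa_{\rm cut}$ and $\kappa_0$ are as stated.

For the first source, the relay broadcasts $W_2+\Theta_0W_1$ and does not use the uplink. This attains $\kappa_{\rm cut}$.

For the second source, take any $s$-replication. Let $D_i$ be the $k\times s$ matrix with columns $W_i^{(j)}+W_i$, and let $R$ be the rank of $D_1$. The kernel of $D_1$ takes at most $2^{s^2}$ values. Given its kernel, $D_1$ takes at most $2^{kR}$ values. Thus
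$$H(\tilde W_1|W)\le H(D_1)\le s^2+k\,\mathbb ER.$$
All copies share $W_0$, so $\Theta D_1=D_2$. This fixes $\Theta$ on a subspace of dimension $R$. Hence
$$H(W_0|W,\tilde W)=H(\Theta|W,\tilde W)\le k^2-k\,\mathbb ER.$$
Substituting these bounds into (3) with $i=1$ gives
$$\kappa^*(sC_0+C_{\rm d})\ge sk+k+H(\Theta)-s^2-k^2\ge sk-s^2-2.$$
The choice $s=\lceil\sqrt k\,\rceil$ gives $\kappa^*\ge k/C_0-O(\sqrt k)$. ∎

*Remark 3:* For the second source, the cut-set bound asks for no uplink transmission at all. Yet the scheme of [1], which discards the relay's source, is asymptotically optimal as $k\to\infty$.
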